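\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf A Short Convergence Proof for Line Search Fixed Point Algorithms with Nonlinear Conjugate Gradient Directions}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka proved the convergence of five line search algorithms for finding a fixed point of a nonexpansive mapping on a real Hilbert space. They combine Wolfe-type step sizes with the steepest descent, Dai--Yuan, Fletcher--Reeves, Polak--Ribi\`ere--Polyak, and Hestenes--Stiefel directions. This paper gives a short, self-contained proof of all five results and of the accompanying rate estimates. One completion of a square treats the four conjugate gradient algorithms together. It applies to the last two because nonexpansivity bounds their parameters directly, which makes the Gilbert--Nocedal theory unnecessary. For these two algorithms, the proof needs neither bounded iterates nor sufficient descent; ordinary descent is enough. For the steepest descent direction, it gives strong convergence at a linear rate in place of weak convergence.

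\section{Introduction}\label{sec:1}
Let $H$ be a real Hilbert space, and let $T\colon H\to H$ be {\em nonexpansive}, so that $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in H$. We are concerned with the {\em fixed point problem}
\begin{align}\label{prob}
\text{find } x^\star\in\mathrm{Fix}(T):=\{x\in H\colon T(x)=x\}.
\end{align}

To speed up the Krasnosel'ski\u\i--Mann algorithm \cite[Subchapter 5.2]{BC} for Problem \eqref{prob}, Iiduka \cite{Iiduka} let the residual $x-T(x)$ play the role of a gradient. His step sizes obey Wolfe-type conditions. His directions come from the steepest descent (SD), Dai--Yuan (DY), or Fletcher--Reeves (FR) formula, or from the nonnegative part of the Polak--Ribi\`ere--Polyak (PRP+) or Hestenes--Stiefel (HS+) formula. The main result \cite[Theorems 2.1--2.5]{Iiduka} says that the residuals tend to zero in all five cases, and that the SD iterates converge weakly to a fixed point. For FR, it assumes a strong Wolfe-type condition with parameter $\sigma\le1/2$. For PRP+ and HS+, it assumes sufficient descent and bounded iterates.

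The proof in \cite{Iiduka}, which is the only one we know of in this setting, has seven lemmas. It first establishes the summability condition of Zoutendijk and Wolfe \cite{Wolfe,Zou} and then splits into four arguments. These use Opial's condition for SD, the analysis of Dai and Yuan \cite{DY99} for DY, that of Al-Baali \cite{AlBaali} for FR, and that of Gilbert and Nocedal \cite{GN} for PRP+ and HS+. The last is the most involved. It shows that the normalized directions change slowly, uses the so-called Property ($\star$) to find blocks of iterations in which most steps are long, and plays these two facts against boundedness. The proof of the second fact is left to \cite{GN}.

In smooth optimization, several formulas can be treated at once through general conditions on the conjugate gradient parameter $\beta_n$, such as conditions on its products or on its representation as a ratio of consecutive terms of a sequence. This idea is due to Dai and Yuan \cite{DY02,DY03}; see also \cite{Dai10}. A recent criterion of this kind is that of Lucambio P\'erez and Prudente \cite[Theorem 4.3]{LP}, who apply it to FR and DY in vector optimization. Its hypotheses imply sufficient descent, and its proof compares the Zoutendijk series with the harmonic series. Dai et al.\ \cite{DHLSYY} showed that sufficient descent can be dispensed with for FR- and PRP-type minimization methods.

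This paper proves the result of \cite{Iiduka} from two observations.
\begin{enumerate}
\item Because the line search decreases the residual itself, nonexpansivity bounds the common numerator of the PRP and HS formulas (Lemma \ref{lem:1}). In particular, the HS+ parameter never exceeds the step size. This replaces the whole Gilbert--Nocedal argument.
\item If the residuals stay away from zero and $|\beta_n|\le p_{n+1}/p_n$ for a bounded positive sequence $(p_n)$, then an explicit nonnegative quantity eventually drops by a fixed amount at every iteration, which is impossible (Lemma \ref{lem:2}). The criterion is of the known type described above. What we add is a proof by one computation, with no infinite series or products.
\end{enumerate}
Each conjugate gradient case then amounts to naming $p_n$. The SD case follows from Lemma \ref{lem:1} alone, without the weak topology. The proofs in Section \ref{sec:2} invoke no outside results; citations there only give credit.

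Below, $\mathbb{N}:=\{0,1,2,\ldots\}$, and $\mathrm{Id}$ is the identity on $H$. Our Theorems 2.1--2.6 contain the theorems with the same numbers in the arXiv version of \cite{Iiduka}, to which all our comments refer.

\section{Line search fixed point algorithms and their convergence}\label{sec:2}
For iterates $x_n$ and directions $d_n$, write
\begin{align*}
g_n:=x_n-T(x_n),\quad y_n:=g_{n+1}-g_n,\quad r_n:=\|g_n\|^2,\quad a_n:=-\ip{g_n}{d_n}.
\end{align*}
In this notation, \cite[Algorithm 2.1]{Iiduka} reads as follows.

\begin{algo}\label{algo}
\mbox{}

Step 0. Fix $0<\delta\le\sigma<1$ and $x_0\in H$. Let $d_0:=-g_0$ and $n:=0$.

Step 1. Let $x_{n+1}:=x_n+\alpha_nd_n$, where $\alpha_n\in(0,1]$ is such that
\begin{align}
r_n-r_{n+1}&\ge\delta\alpha_na_n,\label{A}\\
\ip{d_n}{y_n}&\ge(1-\sigma)a_n.\label{W}
\end{align}

Step 2. Stop if $g_{n+1}=0$.

Step 3. Let $d_{n+1}:=-g_{n+1}+\beta_nd_n$, where $\beta_n$ is one of
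\begin{gather*}
\beta_n^{\mathrm{SD}}:=0,\qquad
\beta_n^{\mathrm{DY}}:=\frac{r_{n+1}}{\ip{d_n}{y_n}},\qquad
\beta_n^{\mathrm{FR}}:=\frac{r_{n+1}}{r_n},\\
\beta_n^{\mathrm{PRP+}}:=\max\left\{\frac{\ip{g_{n+1}}{y_n}}{r_n},0\right\},\qquad
\beta_n^{\mathrm{HS+}}:=\max\left\{\frac{\ip{g_{n+1}}{y_n}}{\ip{d_n}{y_n}},0\right\}.
\end{gather*}

Step 4. Increase $n$ by one and return to Step 1.
\end{algo}

The definitions give
\begin{align}\label{id}
\ip{d_n}{y_n}=\ip{g_{n+1}}{d_n}+a_n,\qquad a_{n+1}=r_{n+1}-\beta_n\ip{g_{n+1}}{d_n}.
\end{align}
Thus \eqref{W} is the usual curvature condition $\ip{g_{n+1}}{d_n}\ge\sigma\ip{g_n}{d_n}$. Its {\em strong} form is
\begin{align}\label{SW}
\left|\ip{g_{n+1}}{d_n}\right|\le\sigma a_n.
\end{align}

As in \cite{Iiduka}, the theorems concern sequences that the algorithm generates, so the existence of the step sizes in Step 1 is presupposed. A run that stops in Step 2 has found a fixed point. {\em From now on, we consider a run that does not stop.} Then $r_n>0$ for all $n\in\mathbb{N}$.

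The first inequality below is the classical one-step estimate \cite{Wolfe,Zou}, which also appears in \cite{Iiduka}. The second comes from the familiar cocoercivity of $\mathrm{Id}-T$ \cite[Chapter 4]{BC}.

\begin{lem}\label{lem:1}
Let $\kappa:=\delta(1-\sigma)/2$. If $a_n\ge0$, then $r_{n+1}\le r_n$ and
\begin{align}
\kappa a_n^2&\le(r_n-r_{n+1})\|d_n\|^2,\label{Z}\\
\ip{g_{n+1}}{y_n}&\le\alpha_n\ip{d_n}{y_n}.\label{N}
\end{align}
\end{lem}

\begin{proof}
Condition \eqref{A} gives $r_{n+1}\le r_n$. Since $T(x_{n+1})-T(x_n)=\alpha_nd_n-y_n$, we have $\|\alpha_nd_n-y_n\|\le\|\alpha_nd_n\|$. Hence $\|y_n\|\le2\alpha_n\|d_n\|$ and $\|y_n\|^2\le2\alpha_n\ip{d_n}{y_n}$. The first of these and \eqref{W} give $(1-\sigma)a_n\le2\alpha_n\|d_n\|^2$. Multiplying by $\delta a_n/2$ and using \eqref{A}, we obtain \eqref{Z}. The second gives \eqref{N}, because
$2\ip{g_{n+1}}{y_n}=\|y_n\|^2+r_{n+1}-r_n\le\|y_n\|^2$.
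\end{proof}

The next proof starts by squaring $d_n+g_n=\beta_{n-1}d_{n-1}$, a device from \cite{DY99}.

\begin{lem}\label{lem:2}
Suppose that $a_n\ge0$ and $|\beta_n|\le p_{n+1}/p_n$ for all $n\in\mathbb{N}$, where $(p_n)_{n\in\mathbb{N}}$ is a bounded sequence of positive numbers. Then $r_n\to0$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:1}, $r_n$ decreases to a limit $r$. Assume that $r>0$, and put
\begin{align*}
e_n:=r_n-r+\frac{\kappa r}{2}>0,\qquad V_n:=\frac{e_{n+1}\|d_n\|^2}{p_n^2}\ge0.
\end{align*}
For $n\ge1$, we have $\|d_n+g_n\|\le(p_n/p_{n-1})\|d_{n-1}\|$. Together with \eqref{Z}, this yields
\begin{align*}
p_n^2(V_{n-1}-V_n)
&\ge e_n\|d_n+g_n\|^2-e_{n+1}\|d_n\|^2\\
&=(r_n-r_{n+1})\|d_n\|^2-2e_na_n+e_nr_n\\
&\ge\kappa a_n^2-2e_na_n+e_nr_n\\
&\ge e_nr_n-e_n^2/\kappa,
\end{align*}
where the last step is $\kappa(a_n-e_n/\kappa)^2\ge0$. Since $e_n\to\kappa r/2$, the final expression tends to $\kappa r^2/4$. Therefore $V_{n-1}-V_n\ge\kappa r^2/(8\sup_kp_k^2)>0$ for all large $n$. This forces $V_n\to-\infty$ and contradicts $V_n\ge0$.
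\end{proof}

\subsection{Algorithm \ref{algo} with $\beta_n=\beta_n^{\mathrm{SD}}$}

\begin{thm}\label{thm:SD}
Let $\beta_n=\beta_n^{\mathrm{SD}}$ $(n\in\mathbb{N})$ and $q:=\sqrt{1-\kappa}\in(0,1)$. Then $(x_n)_{n\in\mathbb{N}}$ converges strongly to some $x^\star\in\mathrm{Fix}(T)$, and
\begin{align*}
\|x_n-T(x_n)\|\le q^n\|g_0\|,\qquad\|x_n-x^\star\|\le\frac{q^n}{1-q}\|g_0\|\qquad(n\in\mathbb{N}).
\end{align*}
\end{thm}

\begin{proof}
Here $a_n=\|d_n\|^2=r_n$, so \eqref{Z} says that $r_{n+1}\le q^2r_n$. Thus $\|x_{n+1}-x_n\|\le\|g_n\|\le q^n\|g_0\|$. Summing the geometric series shows that $(x_n)_{n\in\mathbb{N}}$ is a Cauchy sequence whose limit $x^\star$ obeys the stated bound. By continuity, $x^\star-T(x^\star)=\lim_ng_n=0$.
\end{proof}

\subsection{Algorithm \ref{algo} with $\beta_n=\beta_n^{\mathrm{DY}}$}
We use the identity $a_{n+1}=\beta_n^{\mathrm{DY}}a_n$ of Dai and Yuan \cite{DY99}.

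\begin{thm}\label{thm:DY}
Let $\beta_n=\beta_n^{\mathrm{DY}}$ $(n\in\mathbb{N})$. Then every $\beta_n$ is well defined, and $\|x_n-T(x_n)\|\to0$.
\end{thm}

\begin{proof}
We have $a_0=r_0>0$. If $a_n>0$, then $\beta_n$ is defined and positive by \eqref{W}. Substituting $r_{n+1}=\beta_n\ip{d_n}{y_n}$ in \eqref{id} and using \eqref{W} again, we get
\begin{align}\label{DY}
a_{n+1}=\beta_na_n=\frac{r_{n+1}a_n}{\ip{d_n}{y_n}}\in\left(0,\frac{r_{n+1}}{1-\sigma}\right].
\end{align}
By induction, all $a_n$ are positive. Hence $r_n\le r_0$ and $a_n\le r_0/(1-\sigma)$. Apply Lemma \ref{lem:2} with $p_n:=a_n$.
\end{proof}

\subsection{Algorithm \ref{algo} with $\beta_n=\beta_n^{\mathrm{FR}}$}

\begin{thm}\label{thm:FR}
Let $\beta_n=\beta_n^{\mathrm{FR}}$, and suppose that \eqref{SW} holds $(n\in\mathbb{N})$. Then $\|x_n-T(x_n)\|\to0$.
\end{thm}

\begin{proof}
Condition \eqref{SW} implies $a_n\ge0$, so $r_n\le r_0$. Apply Lemma \ref{lem:2} with $p_n:=r_n$.
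\end{proof}

This covers the endpoint $\sigma=1/2$. That value is allowed in \cite[Theorem 2.3]{Iiduka}, but the proof there relies on a factor $1-2\sigma$ being nonzero. For smooth minimization, the endpoint is treated in \cite{DY96}.

\subsection{Algorithm \ref{algo} with $\beta_n=\beta_n^{\mathrm{PRP+}}$}
Theorems 2.4 and 2.5 in \cite{Iiduka} assume that $(x_n)_{n\in\mathbb{N}}$ is bounded and that the {\em sufficient descent} condition
\begin{align}\label{suff}
a_n\ge cr_n\quad(n\in\mathbb{N})
\end{align}
holds for some $c>0$. We need only the sign of $a_n$.

\begin{thm}\label{thm:PRP}
Let $\beta_n=\beta_n^{\mathrm{PRP+}}$, and suppose that $a_n\ge0$ $(n\in\mathbb{N})$. Then $\|x_n-T(x_n)\|\to0$.
\end{thm}

\begin{proof}
Assume that the nonincreasing sequence $(r_n)_{n\in\mathbb{N}}$ has limit $r>0$. If $\beta_n>1$, then \eqref{id} and $a_{n+1}\ge0$ give $\ip{g_{n+1}}{d_n}\le r_{n+1}/\beta_n\le r_n$. By \eqref{N}, \eqref{id}, $\alpha_n\le1$, and \eqref{A},
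\begin{align*}
\beta_nr_n=\ip{g_{n+1}}{y_n}\le\alpha_n(r_n+a_n)\le r_n+\frac{r_n-r_{n+1}}{\delta}.
\end{align*}
So, whether or not $\beta_n>1$,
\begin{align*}
0\le\beta_n\le1+\frac{r_n-r_{n+1}}{\delta r}\le\exp\left(\frac{r_n-r_{n+1}}{\delta r}\right).
\end{align*}
Lemma \ref{lem:2} with $p_n:=\exp(-r_n/(\delta r))\in(0,1)$ gives $r=0$, a contradiction.
\end{proof}

\subsection{Algorithm \ref{algo} with $\beta_n=\beta_n^{\mathrm{HS+}}$}

\begin{thm}\label{thm:HS}
Let $\beta_n=\beta_n^{\mathrm{HS+}}$, and suppose that $a_n>0$ $(n\in\mathbb{N})$. Then every $\beta_n$ is well defined, and $\|x_n-T(x_n)\|\to0$.
\end{thm}

\begin{proof}
By \eqref{W}, $\ip{d_n}{y_n}>0$. By \eqref{N}, $0\le\beta_n\le\alpha_n\le1$. Apply Lemma \ref{lem:2} with $p_n:=1$.
\end{proof}

All five convergence theorems are now proved.

\subsection{Convergence rates of Algorithm \ref{algo}}
For completeness, we also derive the estimates of \cite[Theorem 2.6]{Iiduka}. We follow the telescoping argument given there, and for FR the induction of Al-Baali \cite{AlBaali}. The FR case takes one further step: the proof in \cite{Iiduka} uses $a_k\ge w_kr_k$, with $w_k$ as below, whereas the induction gives only $a_k\ge w_{k+1}r_k$. The estimate nevertheless holds as stated.

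\begin{thm}\label{thm:rate}
The inequality
\begin{align*}
\|x_n-T(x_n)\|\le\frac{\|x_0-T(x_0)\|}{\sqrt{\delta\sum_{k=0}^nw_k\alpha_k}}\qquad(n\in\mathbb{N})
\end{align*}
holds in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] SD, with $w_k:=1$;
\item[{\rm(ii)}] DY under \eqref{SW}, with $w_k:=1/(1+\sigma)$;
\item[{\rm(iii)}] FR under \eqref{SW} and $\sigma\le1/2$, with $w_k:=(1-2\sigma+\sigma^k)/(1-\sigma)$;
\item[{\rm(iv)}] PRP+ under \eqref{suff}, with $w_k:=c$;
\item[{\rm(v)}] HS+ under \eqref{suff}, with $w_k:=c$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $t_k:=a_k/r_k$. In every case, $t_0=1$, $t_k\ge0$, and $(r_k)_{k\in\mathbb{N}}$ is nonincreasing. Summing \eqref{A} therefore gives
\begin{align}\label{tel}
\delta r_n\sum_{k<m}t_k\alpha_k\le r_0-r_m\qquad(m\le n+1).
\end{align}
In cases (i), (iv), and (v), $t_k\ge w_k$ is immediate. In case (ii), it follows from \eqref{DY}, since $\ip{d_k}{y_k}\le(1+\sigma)a_k$ by \eqref{id} and \eqref{SW}. Taking $m=n+1$ settles these four cases.

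In case (iii), the numbers $w_k=2-\sum_{j<k}\sigma^j$ are positive and decreasing, with $w_0=2$ and $w_1=1$. We claim that $|t_k-1|\le1-w_{k+1}$. This is true for $k=0$. If it is true for $k$, then \eqref{id} and \eqref{SW} give
\begin{align*}
|t_{k+1}-1|=\frac{|\ip{g_{k+1}}{d_k}|}{r_k}\le\sigma t_k\le\sigma(2-w_{k+1})=1-w_{k+2}.
\end{align*}
The claim follows, and so $w_k\le t_k+(w_k-w_{k+1})$. From $\delta\alpha_k\le\sigma\le1/2$ and \eqref{tel} with $m=n$, we conclude that
\begin{align*}
\delta\sum_{k=0}^nw_k\alpha_k
&\le\delta\sum_{k<n}t_k\alpha_k+\frac12\sum_{k<n}(w_k-w_{k+1})+\frac{w_n}{2}\\
&\le\frac{r_0-r_n}{r_n}+\frac{w_0}{2}=\frac{r_0}{r_n}.\qedhere
\end{align*}
\end{proof}

The estimate at index $n$ uses only the iterations up to $n$. It is thus also valid, before termination, for a run that stops.

\section{Application to constrained smooth convex optimization}\label{sec:3}
Let $C\subset H$ be nonempty, closed, and convex, with metric projection $P_C$. Let $f\colon H\to\mathbb{R}$ be convex with an $L$-Lipschitz gradient, and let $\lambda\in(0,2/L]$. It is known that $T:=P_C(\mathrm{Id}-\lambda\nabla f)$ is then nonexpansive, with $\mathrm{Fix}(T)=\argmin_{x\in C}f(x)$; see \cite[Proposition 2.3]{Iiduka11} and \cite[Section 1]{Iiduka}. Under the hypotheses of any one of Theorems \ref{thm:SD}--\ref{thm:HS}, Algorithm \ref{algo} consequently stops at a minimizer of $f$ over $C$ or satisfies
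\begin{align*}
\lim_{n\to\infty}\left\|x_n-P_C\left(x_n-\lambda\nabla f(x_n)\right)\right\|=0.
\end{align*}
By the continuity of $T$, every strong cluster point of the iterates is a minimizer. This recovers the application made in \cite{Iiduka}, where numerical comparisons can be found.

\section{Conclusion and Future Work}\label{sec:4}
The convergence theorems of \cite{Iiduka} follow from two one-step inequalities and one potential function. The four conjugate gradient formulas differ only in the choice of $p_n$, which is $a_n$ for DY, $r_n$ for FR, $\exp(-r_n/(\delta r))$ for PRP+, and $1$ for HS+. We never used the boundedness of the iterates or the standing assumption $\mathrm{Fix}(T)\neq\emptyset$ of \cite{Iiduka}.

The existence of the step sizes, presupposed both here and in \cite{Iiduka}, is a real restriction. For example, if $T=(1-\eta)\mathrm{Id}$ with $0<\eta<1-\sigma$ and $x_0\neq0$, then $\ip{d_0}{y_0}=\alpha_0\eta a_0$, and no $\alpha_0\in(0,1]$ satisfies \eqref{W}. The linear rate in Theorem \ref{thm:SD} should be read with this in mind. It would be useful to find a line search that always succeeds and still admits the argument of Lemma \ref{lem:2}. We also leave open whether the conjugate gradient iterates themselves must converge when $\mathrm{Fix}(T)\neq\emptyset$.

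\end{document}
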